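\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{How Much Setup Power Can Batch Arrivals Save\\ in a Markovian Multiserver Queue?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server farm that switches off its idle servers spends energy on starting them again. For the M$^X$/M/$c$ queue with exponential staggered setup, Phung-Duc observed numerically that, at a given traffic intensity, power consumption falls as the batch size grows. We determine the size of this effect up to constant factors. Let $\alpha_i$ be the setup rate when $i$ servers are busy. We assume that $\alpha_i$ is nonincreasing and $\alpha_i/(c-i)$ is nondecreasing; the staggered setup and vacation models are the two extreme cases. We give an explicit quantity $\Phi$ such that the mean number of setups per unit time lies between $\Phi/25$ and $10\Phi$ for every number of servers, stable load and batch size distribution with finite mean. This yields a lower bound on setup power in terms of the mean response time. It also shows that larger batches cannot raise the setup frequency by more than a universal factor. If either assumption on $\alpha_i$ is dropped, they can raise it by an unbounded factor. For staggered setup we also prove that single arrivals exactly maximize power consumption. It follows that, when an idle server draws 60\% of the setup power, switching off with staggered setup saves power for all loads, setup rates and batch distributions if and only if $c\ge4$.
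\end{abstract}

\section{Introduction}
A data center can avoid paying for idle servers by switching them off, but it then pays for their setups. The power used for processing is fixed by the offered load, so the setups are the only part of the bill that the arrival pattern can change. When jobs arrive in groups, one setup may serve many of them. It is natural to ask how much can be gained in this way, and at what cost in delay.

For single arrivals, Artalejo et al.~\cite{Artalejo} and Gandhi et al.~\cite{Gandhi} solve the M/M/$c$ queue with staggered setup, in which servers are started one at a time. Tian et al.~\cite{Tian} treat the related vacation model. Phung-Duc~\cite{PDsoict,PD} introduces batch arrivals, and in~\cite{PD} lets the setup rate depend on the number of busy servers. The generating functions obtained there are exact, but they are given by a recursion through $c-1$ implicitly defined roots, and the dependence on the parameters is studied numerically. Two observations are reported for staggered setup: power consumption decreases with the (fixed) batch size, and switching off uses less power than leaving servers idle in all the cases plotted. Large batches are recommended on the basis of the first.

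Later work addresses other models or other measures. Exact algorithms are available for queue-length-dependent setup~\cite{PDexact} and for batch service~\cite{LeAnh}. Maccio and Down~\cite{Maccio} compare policies as the number of servers grows at fixed load, and Hong and Scully~\cite{Hong} bound the suboptimality of the Gittins policy with setup times. The closest result in spirit is that of Williams et al.~\cite{Williams}, who determine the mean waiting time up to constant factors for single arrivals, long deterministic setups and large offered load. We know of no such result for setup power under batch arrivals, and of no proof of the two observations above.

In this paper we bound the setup frequency in the model of~\cite{PD} from below and above by the same expression, with universal constants (Theorem~\ref{main}). Besides stability, the only hypothesis is that the total setup rate does not increase, and the setup rate per non-busy server does not decrease, with the number of busy servers. The lower bound limits what batching can achieve. For instance, with staggered setup at fixed traffic intensity and setup rate, reducing the setup power by a large factor $K$ requires a mean response time of order at least $Kc$ service times, whatever the batch distribution. For staggered setup we prove in addition that every nontrivial batch distribution uses strictly less power than single arrivals (Theorem~\ref{single}), and we find exactly when the second observation holds for all parameters (Corollary~\ref{four}). We do not prove exact monotonicity from batch size $b$ to $b+1$ for $b\ge2$; there we obtain it up to a constant factor. For general state-dependent rates even this weaker statement is false. It fails by a factor of order at least $\sqrt{c/\log c}$ for a simple combination of the staggered and vacation rules (Theorem~\ref{counter}).

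Section~\ref{model} describes the model and Section~\ref{analysis} proves the main bounds. Section~\ref{batch} applies them to batch size and delay. Section~\ref{special} contains the exact results for staggered setup and the counterexamples. Section~\ref{conclusion} concludes.

\section{Model}\label{model}
There are $c$ servers. Service times are exponential, and their mean is taken as the unit of time. Batches arrive in a Poisson process of rate $\lambda$. Their sizes are independent copies of $B\ge1$, with $\beta_l=\bbP(B=l)$ and $\beta(z)=\bbE[z^B]$. The state is $(i,q)$, where $i$ servers are busy and $q$ jobs are \emph{waiting}. The transitions are
\[
\begin{array}{lll}
(i,q)\to(i,q+l) & \text{at rate }\lambda\beta_l,&\\
(i,q)\to(i,q-1) & \text{at rate }i, & q\ge1,\\
(i,q)\to(i+1,q-1) & \text{at rate }\alpha_i, & q\ge1,\\
(i,0)\to(i-1,0) & \text{at rate }i,&
\end{array}
\]
where $\alpha_0,\dots,\alpha_{c-1}>0$ and $\alpha_c=0$. The last two transitions are the completion of a setup and the shutdown of a server. We put
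\[
R=\lambda\bbE[B],\qquad m=c-R,
\]
and assume throughout that $m>0$, so that the chain is ergodic~\cite{PD}. Let $(C,Q)$ have the stationary distribution $\pi_{i,q}$. Put $x_i=\bbP(C=i)$ and $I=c-C$. Since jobs leave at the rate at which they arrive, $\bbE[C]=R$ and $\bbE[I]=m$. We write $\bbE[Y;A]$ for $\bbE[Y1_A]$.

The flows between levels $i-1$ and $i$ balance, so we may define
\[
w_i=i\pi_{i,0}=\alpha_{i-1}\bbP(C=i-1,Q>0),\qquad 1\le i\le c,
\]
and $w_0=0$. Our subject is the \emph{setup frequency}
\begin{equation}\label{gamma}
\gamma=\sum_{i=1}^c w_i=\bbE[C;Q=0]=\bbE[\alpha_C;Q>0].
\end{equation}
Suppose that $\alpha_i=n_i\alpha$, meaning that $n_i$ servers are in setup, each at rate $\alpha$, whenever $i$ servers are busy and a job waits. The mean number of servers in setup is then $\gamma/\alpha$. Let $C_{run}$, $C_{setup}$ and $C_{idle}$ be the power drawn by one server in each mode. The power consumptions with and without switching off are
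\begin{equation}\label{power}
P_{\text{ON-OFF}}=C_{run}R+C_{setup}\,\gamma/\alpha,\qquad
P_{\text{ON-IDLE}}=C_{run}R+C_{idle}\,m.
\end{equation}

Our main hypothesis is the following.
\begin{equation}\tag{A}
\alpha_i\text{ is nonincreasing and }\frac{\alpha_i}{c-i}\text{ is nondecreasing in }i=0,\dots,c-1.
\end{equation}
The first sequence is constant for staggered setup ($\alpha_i=\alpha$), and the second is constant for the vacation model ($\alpha_i=(c-i)\alpha$). The rates $\min(n,c-i)\alpha$ also satisfy (A). Define $a(j)=\alpha_{c-j}$ and extend $a$ to $[0,c]$ by linear interpolation. Condition (A) says that $a(x)$ is nondecreasing and $a(x)/x$ is nonincreasing. In particular, it gives
\begin{equation}\label{chord}
\alpha_0(1-i/c)\le\alpha_i\le\alpha_0 .
\end{equation}

\section{Analysis of the model}\label{analysis}
The batch distribution enters our bounds through two numbers. Put
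\[
\psi(z)=\lambda\frac{1-\beta(z)}{1-z}=\lambda\sum_{l\ge1}\bbP(B\ge l)z^{l-1}.
\]
The function $c-z\psi(z)-1/(1-z)$ decreases strictly from $c-1$ to $-\infty$ on $[0,1)$. Let $\zeta$ be its unique zero, and define
\begin{equation}\label{L}
L=\frac1{1-\zeta}=c-\zeta\psi(\zeta)\in[1,c].
\end{equation}
The second number is
\begin{equation}\label{H}
H=\lambda\bbE[h(B)],\qquad h(q)=\min\bigl\{q,\ c,\ 1+\sqrt{2\alpha_0q}\bigr\}.
\end{equation}
We shall see that $L$ is the scale of the number of non-busy servers, and that $h(q)$ is the order of the number of setups caused by an isolated batch of $q$ jobs.

\subsection{Generating functions}
For $0\le i<c$ and $0<z<1$, let
\[
\Pi_i(z)=\bbE[z^Q;C=i],\qquad e_i(z)=\alpha_i\bigl(x_i-\Pi_i(z)\bigr).
\]
Terms with level index $-1$ are zero. The next lemma rearranges the functional equation and the first moment recursion of~\cite{PD}. The advantage of this form is that the boundary probabilities $\pi_{i,0}$ disappear.

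\begin{lem}\label{gf}
For arbitrary setup rates and $0\le i<c$,
\begin{align}
ze_i(z)&=e_{i-1}(z)+(1-z)\bigl(z\psi(z)-i\bigr)\Pi_i(z),\label{rec}\\
\alpha_i\bbE[Q;C=i]&=\sum_{k=0}^i(R-k)x_k.\label{moment}
\end{align}
\end{lem}

\begin{proof}
The balance equations of level $i$ are
\begin{align}
(\lambda+i)\pi_{i,0}&=i\pi_{i,1}+\alpha_{i-1}\pi_{i-1,1}+w_{i+1},\nonumber\\
(\lambda+i+\alpha_i)\pi_{i,q}&=\lambda\sum_{l=1}^q\beta_l\pi_{i,q-l}+i\pi_{i,q+1}+\alpha_{i-1}\pi_{i-1,q+1},\quad q\ge1.\label{balance}
\end{align}
Multiply by $z^q$, sum, and use $\alpha_i(\Pi_i(z)-\pi_{i,0})=w_{i+1}-e_i(z)$. This gives
\[
(\lambda+i)\Pi_i+w_{i+1}-e_i=\lambda\beta(z)\Pi_i+\frac{i\Pi_i-w_i}{z}+\frac{w_i-e_{i-1}}{z}+w_{i+1},
\]
which is (\ref{rec}). As $z\uparrow1$, $e_i(z)/(1-z)$ increases to $\alpha_i\bbE[Q;C=i]$ and $\psi(z)\to R$. Dividing (\ref{rec}) by $1-z$, we obtain (\ref{moment}) by induction on $i$.
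\end{proof}

\subsection{The number of non-busy servers}\label{nonbusy}
In this subsection we assume (A) and $c\ge2$, so that $0<\zeta<1$. We evaluate (\ref{rec}) at the same point $\zeta$ on every level, and count levels from the top. For $1\le j\le c$, put
\[
X_j=\bbP(I=j),\quad P_j=\Pi_{c-j}(\zeta),\quad V_j=X_j-P_j,\quad D_j=a(j)V_j=e_{c-j}(\zeta).
\]
These numbers are nonnegative, and we set them to zero for $j>c$. By (\ref{L}) and (\ref{rec}),
\begin{equation}\label{star}
\zeta D_j=D_{j+1}+\frac{j-L}{L}P_j .
\end{equation}
From $1-\zeta^q\le q/L$, (\ref{moment}) and $R<c$, we also have
\begin{equation}\label{Dbound}
LD_j\le\sum_{l\ge j}lX_l\le m.
\end{equation}
The last term of (\ref{star}) changes sign at $j=L$. The next two lemmas use the two sides of this point.

\begin{lem}\label{tail}
We have $m\le\frac52\bbE[\min(I,L)]$.
\end{lem}

\begin{proof}
Let $n=\lceil L\rceil$ and $t_j=j/L$. Unmarked sums in this proof run over $j\ge n$. It suffices to show that $\sum t_jX_j\le\frac52\sum X_j$.

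For $j\ge n$, (\ref{star}) gives $D_{j+1}\le\zeta D_j$. Since $a$ is nondecreasing, $V_{j+1}\le\zeta V_j$. Therefore
\[
\sum(j-n)V_j=\sum_{r\ge1}\sum_{j\ge n}V_{j+r}\le\frac{\zeta}{1-\zeta}\sum V_j=(L-1)\sum V_j .
\]
As $n-1<L$, it follows that
\begin{equation}\label{Vtail}
\sum t_jV_j\le2\sum V_j .
\end{equation}
Next we iterate (\ref{star}) and use $\zeta^{-(j-n+1)}\ge1+(j-n+1)/L\ge t_j$:
\[
D_n=\sum\zeta^{-(j-n+1)}(t_j-1)P_j\ge\sum t_j(t_j-1)P_j .
\]
By (\ref{Dbound}), $D_n\le\sum t_j(P_j+V_j)$. Hence $\sum(t_j^2-2t_j)P_j\le\sum t_jV_j$. The inequality $(t-3)^2\ge0$ reads $t\le\frac94+\frac14(t^2-2t)$, so by (\ref{Vtail}),
\[
\sum t_jX_j\le\frac94\sum P_j+\frac54\sum t_jV_j\le\frac52\sum X_j .\qedhere
\]
\end{proof}

\begin{lem}\label{head}
We have
\[
\sum_{j\ge1}P_j\le\frac{3m}{L},\qquad
\sum_{1\le j\le L}D_j\le\frac{3m}{L}\min\{a(L),L\}.
\]
\end{lem}

\begin{proof}
Write (\ref{star}) as $(L-j)P_j=L(D_{j+1}-D_j)+D_j$ and sum over $1\le j<n=\lceil L\rceil$. By (\ref{Dbound}),
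\[
\sum_{j\ge1}(L-j)^+P_j\le LD_n+\sum_{1\le j<n}D_j\le2m.
\]
Adding $\sum_{j\ge1}jP_j\le m$ gives the first inequality.

Now let $k=\lfloor L\rfloor$ and $\omega_j=j(k-j)$. By (\ref{star}), $\zeta D_j\le D_{j+1}$ for $1\le j\le k$. Since $\omega_0=\omega_k=0$,
\[
0\ge\sum_{j=1}^k\omega_j(\zeta D_j-D_{j+1})
=\sum_{j=1}^k\Bigl(k+1-2j-\frac{\omega_j}{L}\Bigr)D_j
\ge\sum_{j=1}^k(L-3j)D_j .
\]
Thus $L\sum_{j=1}^kD_j\le3\sum_{j=1}^kja(j)V_j\le3a(L)m$. Finally, (\ref{Dbound}) gives $\sum_{j=1}^kD_j\le m$. These two bounds imply the second inequality.
\end{proof}

\subsection{Setups caused by one batch}
Let $s(i,q)$ be the expected number of setups completed from state $(i,q)$ if no further jobs arrive. When $l$ servers are busy, the next waiting job is taken by a new server with probability
\[
d(l)=\frac{\alpha_l}{\alpha_l+l}.
\]
Let $J_0=i,J_1,J_2,\dots$ be the chain that moves from $l$ to $l+1$ with probability $d(l)$ and otherwise stays at $l$. Then
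\begin{equation}\label{s}
s(i,q)=\bbE[J_q-i]=\sum_{n=0}^{q-1}\bbE[d(J_n)].
\end{equation}

\begin{lem}\label{drift}
For arbitrary setup rates, with $B$ independent of $(C,Q)$,
\[
\gamma=\lambda\bbE[s(C,Q+B)-s(C,Q)].
\]
\end{lem}

\begin{proof}
For $q\ge1$, conditioning on the first step gives
\[
i\{s(i,q-1)-s(i,q)\}+\alpha_i\{s(i+1,q-1)-s(i,q)\}=-\alpha_i,
\]
where the second term is absent for $i=c$. Also $s(i,0)=0$. The generator of the queue therefore maps $s$ to
\[
\lambda\bbE[s(i,q+B)-s(i,q)]-\alpha_i1_{\{q>0\}}.
\]
Both $s$ and the transition rates are bounded, so this function has stationary mean zero.
\end{proof}

\begin{lem}\label{sbounds}
Under {\rm(A)}, $s(i,\cdot)$ is nondecreasing and concave, and for $q\ge1$,
\begin{align}
s(i,q)&\le h(q)\min\Bigl\{1,\frac{2\alpha_i}{\min(\alpha_0,c)}\Bigr\},&&0\le i\le c,\label{supper}\\
s(i,q)&\ge h(q)/6,&&0\le i\le\min(\alpha_0,c/3).\label{slower}
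\end{align}
\end{lem}

\begin{proof}
The first assertion follows from (\ref{s}), because $d$ is nonincreasing and $J_n$ is nondecreasing. Write $s=s(i,q)$.

Clearly $s\le\min(q,c-i)$. The process $K_n=J_n-i$ jumps with conditional probability at most $\alpha_0/(\alpha_0+K_n)$. So the mean of $K_n(K_n-1)$ grows by at most $2\alpha_0$ per step. Jensen's inequality gives $s(s-1)\le2\alpha_0q$, whence $s\le h(q)$. This proves (\ref{supper}) for $i\le c/2$, where $2\alpha_i\ge\alpha_0$ by (\ref{chord}). For $i>c/2$, (\ref{chord}) and (\ref{s}) give
\[
s\le\min\{c-i,\ qd(i)\}\le\alpha_i\min\{c/\alpha_0,\ 2q/c\}.
\]
Since $\min(c,2\alpha_0q/c)\le\sqrt{2\alpha_0q}$, we obtain
\[
\min(\alpha_0,c)\,s\le\alpha_i\min\{c,\ 2q,\ 2\alpha_0q/c\}\le2\alpha_ih(q),
\]
which completes (\ref{supper}).

By (\ref{chord}), $d(l)\ge\tilde d(l):=(1-l/c)\alpha_0/(\alpha_0+l)$. The function $\tilde d$ is decreasing and convex on $[0,c]$. So (\ref{s}) and Jensen's inequality give $s\ge q\tilde d(i+s)$. For $i\le\min(\alpha_0,c/3)$ this implies
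\begin{equation}\label{twothirds}
\frac{2s}{q}+\frac{s^2}{\alpha_0q}+\frac sc\ge\frac23 .
\end{equation}
Suppose that $s<h(q)/6$. Then $\alpha_0q\ge1$: if $i\ge1$ we have $\alpha_0\ge1$, and if $i=0$ we have $s\ge1$ and so $h(q)>6$. Hence $h(q)^2\le(1+\sqrt2)^2\alpha_0q\le6\alpha_0q$. The left side of (\ref{twothirds}) is then less than $\frac13+\frac16+\frac16$, a contradiction.
\end{proof}

\subsection{Bounds for the setup frequency}

\begin{thm}\label{main}
Assume {\rm(A)} and $R<c$. With $L$ and $H$ as in {\rm(\ref{L})} and {\rm(\ref{H})}, we have
\[
\frac{\Phi}{25}\le\gamma\le10\,\Phi,\qquad\text{where}\quad\Phi=\frac{c-R}{L}\min\{a(L),H\}.
\]
\end{thm}

\begin{proof}
If $c=1$, then $L=1$, $H=\lambda$ and $\gamma=\lambda\pi_{0,0}=\alpha_0(m-\pi_{0,0})$. Thus $\gamma=m\lambda\alpha_0/(\lambda+\alpha_0)\in[\Phi/2,\Phi]$. Now let $c\ge2$ and $M=\min\{a(L),H\}$.

\emph{Lower bound.} Put $\theta=\min(\alpha_0,c/3)$. Since $a(L)\le\alpha_0$ and $H\le R<c$, we have $\theta\ge M/3$. Lemmas~\ref{drift} and~\ref{sbounds} give
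\[
\gamma\ge\lambda\bbE[s(C,B);Q=0]\ge\frac H6\,\bbP(Q=0,\ C\le\theta).
\]
From (\ref{gamma}) we have $\gamma\ge\theta\,\bbP(Q=0,\ C>\theta)$. Hence $\bbP(Q=0)\le9\gamma/M$. By (A), $\min(j,L)\le La(j)/a(L)$ for every $j$. Using (\ref{gamma}) again,
\[
\bbE[\min(I,L)]\le L\,\bbP(Q=0)+\frac{L}{a(L)}\bbE[a(I);Q>0]\le\frac{10L\gamma}{M}.
\]
Lemma~\ref{tail} now yields $m\le25L\gamma/M$.

\emph{Upper bound.} We split $X_j=P_j+V_j$ for $j\le L$. By (\ref{gamma}), (A) and Lemma~\ref{head},
\[
\gamma\le\sum_{j\ge1}a(j)X_j\le a(L)\sum_{j\ge1}P_j+\sum_{1\le j\le L}D_j+\frac{a(L)}{L}\sum_{j>L}jX_j\le\frac{7m}{L}a(L).
\]
Concavity gives $s(i,q+l)-s(i,q)\le s(i,l)$, and $s(c,\cdot)=0$. So by Lemma~\ref{drift} and (\ref{supper}),
\[
\gamma\le\lambda\sum_{j\ge1}X_j\bbE[s(c-j,B)]
\le H\sum_{j\ge1}P_j+\frac{2H}{\min(\alpha_0,c)}\sum_{1\le j\le L}D_j+H\sum_{j>L}X_j .
\]
Note that $\min\{a(L),L\}\le\min(\alpha_0,c)$. By Lemma~\ref{head} and Markov's inequality, the right side is at most $(3+6+1)Hm/L$.
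\end{proof}

\begin{remark}
No moment of $B$ beyond the first is needed, so the theorem also covers systems whose mean waiting time is infinite. The number $L$ does not depend on the setup rates. We have not optimized the constants.
\end{remark}

\section{Batch size and delay}\label{batch}
In this section $c$, $R$ and the setup rates are fixed, and (A) holds. We write $\gamma(b)$ for the setup frequency when every batch has size $b$, so that $\lambda=R/b$.

We call an input $(\lambda',B')$ \emph{coarser} than $(\lambda,B)$ if it has the same $R$ and
\[
\lambda'\bbE[\min(B',n)]\le\lambda\bbE[\min(B,n)],\qquad n=1,2,\dots.
\]
This is the usual convex order~\cite{Muller}, applied to the jump measures of the two inputs. For fixed batch size $b$ the right side is $R\min(1,n/b)$, so larger fixed batches are coarser.

\begin{cor}\label{mono}
Under {\rm(A)}, passing to a coarser input does not increase $\Phi$, and multiplies $\gamma$ by at most $250$. In particular, $\gamma(b')\le250\gamma(b)$ for $b'\ge b$.
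\end{cor}

\begin{proof}
A bounded, nondecreasing, concave function $g$ on $\{0,1,\dots\}$ with $g(0)=0$ is a nonnegative combination of the functions $\min(\cdot,n)$. Hence $\lambda'\bbE[g(B')]\le\lambda\bbE[g(B)]$. The choice $g=h$ shows that $H$ does not increase. The choice $g(q)=1-z^q$ shows that $\psi(z)$ does not increase, so $L$ does not decrease. By (A), $\Phi$ is nonincreasing in $L$. The claim on $\gamma$ follows from Theorem~\ref{main}.
\end{proof}

For fixed batches the root $\zeta$ can be eliminated. For real $b\ge1$, define
\[
\ell_b=\min\bigl\{c,\ m+\sqrt{Rb}\bigr\},\qquad
\Phi_b=\frac{m}{\ell_b}\min\Bigl\{a(\ell_b),\ \frac{Rh(b)}{b}\Bigr\}.
\]

\begin{cor}\label{delay}
Assume {\rm(A)}.
\begin{enumerate}
\item[\rm(i)] For every integer $b\ge1$, $\Phi_b/25\le\gamma(b)\le40\Phi_b$.
\item[\rm(ii)] Every input with $\bbE[B^2]/\bbE[B]\le b$ has $\gamma\ge\Phi_b/50$.
\item[\rm(iii)] Every input for which the mean response time of a job is at most $T$ has $\gamma\ge\Phi_{2mT}/50$.
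\end{enumerate}
\end{cor}

\begin{proof}
Let $\bbP(U=l)=\bbP(B\ge l)/\bbE[B]$ for $l\ge1$. Then (\ref{L}) reads
\[
L-m=R\,\bbE[1-\zeta^U].
\]
If $\bbE[B^2]/\bbE[B]\le b$, then $\bbE[U]\le b$. So $(L-m)^2\le L(L-m)\le Rb$, and $L\le\ell_b$.

(i) Here $U$ is uniform on $\{1,\dots,b\}$, and concavity of $u\mapsto1-\zeta^u$ gives
\[
L-m\ge\tfrac12R(1-\zeta^b)\ge\tfrac12R(1-e^{-b/L})\ge\tfrac14R\min(1,b/L).
\]
So either $L\ge c/4$ or $L\ge\max(m,\frac12\sqrt{Rb})$. In both cases $L\ge\ell_b/4$. By (A) we get $\Phi_b\le\Phi\le4\Phi_b$, and Theorem~\ref{main} applies.

(ii) Since $h(q)$ is nondecreasing and $h(q)/q$ is nonincreasing, we have $h(q)/q\ge h(b)/(q+b)$. Jensen's inequality for the size-biased distribution of $B$ gives $H\ge Rh(b)/(2b)$. Together with $L\le\ell_b$, this yields $\Phi\ge\Phi_b/2$.

(iii) Jobs leave at rate at most $c$. So $C+Q$ stochastically dominates the number of jobs in the M$^X$/M/1 queue with the same input and service rate $c$, whose mean is $\lambda\bbE[B(B+1)]/(2m)$. Little's law gives $\bbE[B^2]/\bbE[B]\le2mT$, and (ii) applies.
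\end{proof}

\begin{remark}
By {\rm(i)} and {\rm(ii)}, batches of fixed size $b$ minimize the setup frequency, up to a universal factor, among all inputs with the same $R$ and $\bbE[B^2]/\bbE[B]\le b$.
\end{remark}

\section{Special cases and variant models}\label{special}

\subsection{Staggered setup model}
Let $\alpha_i=\alpha$ for $i<c$. If $\alpha$ and $\rho=R/c$ are fixed, Corollary~\ref{delay} gives
\[
\gamma(b)\asymp\min\{1,\ c^2/b\},\qquad\gamma\gtrsim\min\{1,\ c/T\}.
\]
The second bound holds for every batch distribution with mean response time at most $T$, and the implied constants depend only on $\alpha$ and $\rho$. Thus fixed batches save at most a constant factor of the setup power until their size is of order $c^2$. In heavy traffic the picture is different. For $m=1$ and fixed $\alpha$, the same corollary gives two declines separated by a plateau:
\[
\gamma(b)\asymp
\begin{cases}
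(cb)^{-1/2},&1\le b\le c,\\
1/c,&c\le b\le c^2,\\
c/b,&b\ge c^2.
\end{cases}
\]

We now turn to exact comparisons. With single arrivals, the number of waiting jobs given $C=i<c$ is geometric with mean $R/\alpha$~\cite{Gandhi,PD}. The next lemma shows that batches can only increase its mean residual life. For $0\le i<c$ and every integer $q$, put
\[
u_i(q)=\alpha\bbE[(Q-q)^+;C=i],\qquad y_i(q)=u_i(q)-R\,\bbP(C=i,\ Q\ge q).
\]
These are finite by (\ref{moment}).

\begin{lem}\label{mrl}
In the staggered setup model, $y_i(q)\ge0$ for $0\le i<c$ and $q\ge0$. For single arrivals all these numbers vanish, and otherwise $y_0(1)>0$.
\end{lem}

\begin{proof}
Multiply the balance equation (\ref{balance}) of state $(i,n)$ by $\alpha(n-q)^+$ and sum over $n$. For $q\ge0$ this gives
\begin{equation}\label{ueq}
(\lambda+i+\alpha)u_i(q)=\lambda\bbE[u_i(q-B)]+iu_i(q+1)+\alpha u_{i-1}(q+1).
\end{equation}
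Since $y_i(q)=u_i(q)-\frac R\alpha\{u_i(q-1)-u_i(q)\}$, it follows for $q\ge1$ that
\begin{equation}\label{yeq}
(\lambda+i+\alpha)y_i(q)=\lambda\bbE[y_i(q-B)]+iy_i(q+1)+\alpha y_{i-1}(q+1).
\end{equation}
For $q\le0$ we have $u_i(q)-u_i(0)=y_i(q)-y_i(0)=\alpha|q|x_i$. Moreover,
\begin{equation}\label{ydiff}
u_i(0)-u_i(1)=w_{i+1},\qquad y_i(0)-y_i(1)=w_{i+1}-R\pi_{i,0}.
\end{equation}
Thus (\ref{ueq}) at $q=0$ becomes $\alpha y_i(0)=\alpha y_{i-1}(1)+Rw_i-iw_{i+1}$. By (\ref{ydiff}) and $w_i=i\pi_{i,0}$, this is
\begin{equation}\label{yzero}
(i+\alpha)y_i(0)=iy_i(1)+\alpha y_{i-1}(1).
\end{equation}

We use induction on $i$ and the minimum principle. Suppose that $y_{i-1}\ge0$ and that $y_i$ takes a negative value. We have $y_i(q)\to0$ as $q\to\infty$, and $y_i(q)\ge y_i(0)$ for $q<0$. So $y_i$ attains its minimum over the integers at some $q\ge0$. At that point (\ref{yeq}) or (\ref{yzero}) gives $\alpha y_i(q)\ge0$, a contradiction.

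If $B\equiv1$, no negative argument occurs in (\ref{yeq}), and the same reasoning applies to $-y_i$ on $q\ge0$. In general, (\ref{yzero}) gives $y_0(0)=0$, and then (\ref{yeq}) gives $(\lambda+\alpha)y_0(1)=\lambda\alpha x_0(\bbE[B]-1)$.
\end{proof}

We need the reciprocal of the Erlang loss formula and its classical integral form (see, e.g.,~\cite{Jagerman}):
\[
G_i(R)=\frac{i!}{R^i}\sum_{k=0}^i\frac{R^k}{k!}=R\int_0^\infty(1+t)^ie^{-Rt}\,dt.
\]
It is increasing in $i$ and satisfies $RG_i=R+iG_{i-1}$.

\begin{thm}\label{single}
In the staggered setup model, every input with offered load $R<c$ satisfies
\[
\frac\gamma\alpha\le\frac{R}{R+\alpha}\cdot\frac{m}{m+R/G_{c-1}(R)},
\]
with equality if and only if $B\equiv1$. Thus single arrivals are the unique maximizer of $P_{\text{\rm ON-OFF}}$ for given $c$, $R$ and $\alpha$.
\end{thm}

\begin{proof}
Put $F_i=\bbP(C\le i)$ and $F=F_{c-1}$. Let $r_i=\alpha/(\alpha+i)$ for $i<c$, and $r_c=0$. By (\ref{yzero}), $y_i(0)-y_i(1)=r_i\{y_{i-1}(1)-y_i(1)\}$. Sum (\ref{ydiff}) over $i<c$ and use $\sum_{i<c}\pi_{i,0}=F-\gamma/\alpha$. We obtain
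\[
\gamma-R\Bigl(F-\frac\gamma\alpha\Bigr)=-\sum_{i=0}^{c-1}(r_i-r_{i+1})y_i(1).
\]
By Lemma~\ref{mrl}, $\gamma/\alpha\le FR/(R+\alpha)$, with equality exactly for single arrivals.

To bound $F$, let $Z_i=G_iu_i(0)-RF_i$. By (\ref{moment}), $Z_0=0$ and $u_i(0)-u_{i-1}(0)=(R-i)x_i$. The recursion for $G_i$ then gives
\[
Z_i-Z_{i-1}=(G_i-G_{i-1})\,y_i(0)\ge0,\qquad1\le i<c.
\]
Also $u_{c-1}(0)=m(1-F)$, by (\ref{moment}) and $\bbE[C]=R$. So $Z_{c-1}\ge0$ reads $F\le m/(m+R/G_{c-1})$, and equality holds for single arrivals.
\end{proof}

\begin{cor}\label{four}
Consider staggered setup with $c$ servers, and let
\[
\kappa_c=\int_0^\infty(1+t)^{c-1}e^{-ct}\,dt.
\]
Then $P_{\text{\rm ON-OFF}}<P_{\text{\rm ON-IDLE}}$ for all setup rates and all stable inputs if and only if $C_{idle}\ge\kappa_cC_{setup}$. For the ratio $C_{idle}/C_{setup}=0.6$ used in~{\rm\cite{PD}}, this holds if and only if $c\ge4$.
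\end{cor}

\begin{proof}
We have $m+R/G_{c-1}=c-R(1-1/G_{c-1})$. The subtracted term is the mean of a Poisson variable with parameter $R$ conditioned to be less than $c$, which is nondecreasing in $R$. Theorem~\ref{single} therefore gives
\[
\frac{\gamma}{\alpha m}<\frac{G_{c-1}(c)}{c}=\kappa_c .
\]
Single arrivals approach this bound as $\alpha\downarrow0$ and $R\uparrow c$. The first assertion now follows from (\ref{power}). The sequence $\kappa_c$ decreases because $(1+t)e^{-t}<1$ for $t>0$. Finally, $\kappa_3=17/27>0.6>71/128=\kappa_4$.
\end{proof}

\subsection{Vacation model}
For $\alpha_i=(c-i)\alpha$ we have $a(L)=\alpha L$, so $\Phi=m\min\{\alpha,H/L\}$. If $\alpha$ and $\rho$ are fixed, Corollary~\ref{delay} gives
\[
\gamma(b)\asymp c\min\{1,\ c/b\},\qquad\gamma\gtrsim c/T,
\]
with $T$ and the implied constants as above. The setup power is now of the same order as the running power until the batch size is of order $c$. For no batch distribution can it fall faster than the reciprocal of the mean response time.

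\subsection{Models that violate Condition (A)}
Neither half of (A) can be removed from Corollary~\ref{mono}. Our first example combines the two preceding models: when a job waits, all OFF servers are started if fewer than $k$ servers are busy, and only one is started otherwise.

\begin{thm}\label{counter}
\leavevmode
\begin{enumerate}
\item[\rm(i)] Let $\nu=\lceil\sqrt{2c\log c}\,\rceil$, $R=c-2\nu$, $k=c-4\nu$ and $\alpha=1/c$. Take the nonincreasing rates $\alpha_i=(c-i)\alpha$ for $i<k$ and $\alpha_i=\alpha$ for $k\le i<c$. For all sufficiently large $c$, the mean numbers of servers in setup with batch sizes $1$ and $R$ satisfy
\[
\frac{\gamma(1)}{\alpha}\le2,\qquad\frac{\gamma(R)}{\alpha}\ge\frac1{26}\sqrt{\frac{c}{\log c}} .
\]
\item[\rm(ii)] Let $c=n^2$ with $n$ even. Take $\alpha_0=\alpha_1=1/c$ and $\alpha_i=c$ for $2\le i<c$, so that $\alpha_i/(c-i)$ is nondecreasing. Then
\[
\lim_{R\downarrow0}\frac{\gamma(n^2)}{\gamma(n)}\ge\frac{\sqrt c}{24}.
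\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) First let $B\equiv1$, so that $\psi\equiv R$. Put $z=1-\nu/R$. Then $z^\nu\le c^{-2}$, and (\ref{rec}) gives $e_{i-1}(z)\le ze_i(z)$ for $i\le R-\nu$. From the definition of $e_i$ we have $(1-z)w_{i+1}\le e_i(z)\le w_{i+1}\le\gamma$. Hence for $i<k=R-2\nu$,
\[
w_{i+1}\le\frac{z^\nu e_{R-\nu}(z)}{1-z}\le\frac{\gamma}{c\nu}.
\]
These terms contribute at most $\gamma/2$ to (\ref{gamma}). The remaining terms sum to $\alpha\bbP(k\le C<c,\ Q>0)\le\alpha$. So $\gamma\le2\alpha$.

Now let $B\equiv R$, so that $\lambda=1$. For $i<c$, the flow into the set $\{(i,q):q\ge1\}$ is at most $\pi_{i,0}+w_i=(i+1)\pi_{i,0}$. The flow out of it is at least $w_{i+1}=(i+1)\pi_{i+1,0}$. Thus $\pi_{i,0}$ is nonincreasing in $i$. It follows that $\gamma\ge k^2\pi_{k,0}/2$, and that $w_{i+1}\le c\pi_{k,0}\le2c\gamma/k^2$ for $k\le i<c$. Since $\pi_{0,0}=w_1$, we also have $\bbP(Q=0)\le2\gamma$. Therefore
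\[
2\nu=\bbE[I]\le c\,\bbP(Q=0)+\sum_{i=0}^{c-1}\frac{c-i}{\alpha_i}w_{i+1}
\le\frac\gamma\alpha\Bigl(2+1+\frac{32\nu^2c}{k^2}\Bigr).
\]
As $c\to\infty$, we have $k/c\to1$ and $\nu^2/c\to\infty$. Hence $\gamma/\alpha\ge(1-o(1))\,c/(16\nu)$. The claim follows because $16\sqrt2<26$.

(ii) Fix $b$ and let $R\downarrow0$. Then $\pi_{0,0}\to1$, since $\bbP(C\ge1)\le R$ and $\bbP(C=0,Q>0)=\lambda\pi_{0,0}/\alpha_0$. By Lemma~\ref{drift}, $\gamma(b)/R\to s(0,b)/b$.

The first job of an isolated batch always causes a setup. In a batch of size $n$, a second setup occurs with probability at most $n/c=1/n$. So $s(0,n)\le2$. In a batch of size $c$, one of the jobs $2,\dots,c/2+1$ causes a second setup with probability $1-(1+1/c)^{-c/2}\ge1/3$. On that event each of the last $c/2-1$ jobs causes a setup with probability at least $1/2$. So $s(0,c)\ge1+(c/2-1)/6\ge c/12$. The limit is therefore at least $(1/12)/(2/n)=n/24$.
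\end{proof}

\section{Concluding remarks}\label{conclusion}
We have determined the setup frequency of the M$^X$/M/$c$ queue up to universal constants for all exponential setup rates satisfying (A). Batches act on it in two ways: they share setups among jobs, which lowers $H$, and they widen the range over which the number of busy servers moves, which raises $L$. The lower bound shows that no batch distribution gains more than a constant factor beyond these two effects. For staggered setup, batching always saves some power compared with single arrivals. Outside (A), it can increase the setup power by an unbounded factor.

Two questions remain open. The first is whether the factor $250$ in Corollary~\ref{mono} can be replaced by $1$; Theorem~\ref{single} settles this only for staggered setup and comparison with single arrivals. The second is whether a bound like Theorem~\ref{main} holds when the number of servers in setup depends on the queue length, or when setup times are not exponential.

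\end{document}
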